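# The Maximum Principle on Products of Tangentially Convex Semialgebraic Sets: A Classification by Morava K-theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector optimization problems with inequality, equality and set constraints are considered. The data are differentiable at the optimal point and the equality constraints are continuous near it. The constraint sets are closed and semialgebraic, with a convex Bouligand tangent cone. A family of such sets is called compatible if the maximum principle holds, on the whole tangent cone, for every problem posed on a finite product of its members.

It is proved that a family is compatible if and only if one and the same homology theory assigns a nonzero local degree to the projection of every member onto its tangent cone. The theories needed are exactly rational homology, homology modulo a prime, and the Morava K-theories, and they correspond one to one to the maximal compatible families. Each maximal family strictly extends the method of tents on these sets, and remains maximal when only linear data are allowed. For solid tangent cones all the families agree, and the classical condition on interior directions is necessary as well as sufficient.

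**Keywords** Vector Optimization, Set Constraints, Maximum Principle Conditions, Method of Tents, Morava K-theory.

**AMS - 2020 Math. Subj. Class.** 90C29, 90C46, 14P10, 55P42

**JEL Class. Syst.** C61, C62

## 1 Introduction

The purpose of this paper is to determine which set constraints admit the maximum principle, that is, a Fritz John multiplier rule valid in every direction of the Bouligand tangent cone. Without equality constraints, convexity of that cone is enough. With equality constraints it is not, since a direction tangent to two sets need not be tangent to their intersection.

The classical results ask that the set be convex, or replace the tangent cone by a convex cone of interior directions [2]. Cambini [6] showed that these hypotheses are instances of a separation property in the image space, called $U$-regularity, and remarked on the difficulty of finding larger cones of usable directions. His characterization, like the later one of [10], concerns one problem at a time. The main topological condition on the set alone is that of Boltyanskii's method of tents [4] (see also [7, 16, 19]), which requires a continuous parametrization tangent to the identity. It is inherited by Cartesian products. This is why it applies to problems with several set constraints and to discrete time control. Answering a question of Sussmann, Bressan [5] proved that tents cannot be combined with Clarke tangent cones. This leaves the question of how far the method of tents can be extended.

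The question is answered here for closed semialgebraic sets with a convex tangent cone, under the differentiability assumptions of Halkin [12]. There is no largest extension. There are countably many maximal ones: one for the field $\mathbb Q$ and, for each prime $\ell$, one for each Morava K-theory $K(\ell,j)$, $1\le j\le\infty$. The nilpotence and periodicity theorems of stable homotopy theory [8, 14] are used as cited results. The first shows that this list is complete, and the second is used to show that none of its terms can be omitted.

In Section 3, finitely many maps into a sphere are attached to a constraint set. The maximum principle holds on the set, with any number of additional free variables, exactly when none of these maps is stably null. In Section 4 the compatible families are characterized (Theorem 4.2) and the maximal ones are classified (Theorem 4.3). Finally, Section 5 treats two cases in which the criterion becomes elementary, and compares the results with the known ones.

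## 2 Statement of the problem

The problems under study have the form

$$P:\begin{cases} C\_\max\ f(x)\\ g(x)\in V\\ h(x)=0\\ x\in X\end{cases}$$

where $X\subseteq\mathbb R^n$ and the point to be tested is $x_0=0\in X$. The functions $f,g,h$ are defined near $0$ and take values in $\mathbb R^s,\mathbb R^m,\mathbb R^p$, with $s\ge1$, $m,p\ge0$, $g(0)=0$ and $h(0)=0$. The cones $C$ and $V$ are closed, convex, pointed and solid, and $C^+,V^+$ are their positive polars. Put $S=h^{-1}(0)$. The origin is a *local efficient point* if no feasible $x$ near it satisfies $f(x)-f(0)\in C\setminus\{0\}$.

**$(H_D)$ Differentiability Assumptions**

- The functions $f,g,h$ are Fréchet differentiable at $0$, and $h$ is continuous near $0$.

The Bouligand tangent cone $T_X=T(X,0)$ consists of the limits of sequences $x_k/t_k$ with $x_k\in X$ and $t_k\to0^+$. Its linear span is denoted by $L_X$ and its relative interior by $\operatorname{ri}T_X$. The *maximum principle* is the following condition.

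**$(C_T)$** There exist $\alpha_f\in C^+$, $\alpha_g\in V^+$, $\alpha_h\in\mathbb R^p$, not all zero, such that
$$[\alpha_f^TJ_f(0)+\alpha_g^TJ_g(0)+\alpha_h^TJ_h(0)]\,v\le0\qquad\forall v\in T_X .$$

**Definition 2.1** A subset $X$ of some $\mathbb R^n$ is *admissible* if it is closed and semialgebraic, $0\in X$, and $T_X$ is convex. An admissible set is *universal* if $(C_T)$ holds for every problem $P$ on it which satisfies $(H_D)$ and has $0$ as a local efficient point. A family of admissible sets is *compatible* if every finite product of its members, with repetitions allowed, is universal.

In the language of [6], universality means that $U=T_X$ satisfies a $U$-regularity condition in all these problems at once. Note that if an arbitrary set contains a universal set $X$, then the multiplier rule for the larger set holds on the cone $U=T_X$.

The following facts on semialgebraic sets are used [3].

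- Compact semialgebraic pairs can be triangulated.
- A continuous semialgebraic function on a closed semialgebraic set has a continuous semialgebraic extension to the whole space.
- The curve selection lemma holds, and semialgebraic functions of one variable have Puiseux expansions at $0^+$.
- (Hardt's theorem.) The parameter space of a semialgebraic family of pairs has a finite partition into path connected semialgebraic pieces, over each of which the family is semialgebraically a product.

In particular $\operatorname{dist}(tv,X)/t$ has a limit as $t\to0^+$, which is zero exactly when $v\in T_X$. Hence $T_{X_1\times X_2}=T_{X_1}\times T_{X_2}$, and products of admissible sets are admissible.

For elementary homotopy theory see [13]. A based map is *null* if it is based homotopic to the constant map, and *stably null* if some iterated suspension of it is null.

## 3 Optimality conditions for a given set constraint

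In this section universality is translated into a property of maps into spheres.

### 3.1 Characterization in the image space

The first step removes $f$ and $g$ from the question, by the separation argument of [6].

**Definition 3.1** An *obstruction* for an admissible set $X$ is a pair $(h,v)$, with $h$ as in $(H_D)$, such that
$$v\in\operatorname{ri}T_X,\qquad J_h(0)[L_X]=\mathbb R^p,\qquad J_h(0)v=0,\qquad v\notin T(X\cap S,0).$$

**Lemma 3.1** *An admissible set is universal if and only if it has no obstruction. If $(h,v)$ is an obstruction, then $(C_T)$ fails at a local efficient point of a problem with equality constraint $h$, a linear objective and no inequality constraints.*

*Proof* Let $(h,v)$ be an obstruction, so that $v\ne0$. Some ball about $v$ misses the closed cone $T(X\cap S,0)$. Choose in this ball a basis of $\mathbb R^n$ with barycentre $v$. Let $f(x)$ be the coordinate vector of $x$ in this basis, and let $C=\mathbb R^n_+$. The closed cone $f^{-1}(C)$ meets $T(X\cap S,0)$ only at $0$, so the origin is locally efficient.

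If multipliers existed, evaluation at $v$ would give $\alpha_f=0$. The functional $\alpha_h^TJ_h(0)$ would then be nonpositive on $T_X$ and zero at a relative interior point. It would vanish on $L_X$, and so $\alpha_h=0$. Thus $(C_T)$ fails.

Conversely, let $(C_T)$ fail at a local efficient point. Then $J_h(0)[L_X]=\mathbb R^p$, since otherwise a nonzero $\alpha_h$ orthogonal to this subspace would be a multiplier. Moreover the convex sets
$$(J_f(0),J_g(0),J_h(0))[\operatorname{ri}T_X]\qquad\text{and}\qquad \operatorname{Int}(C)\times\operatorname{Int}(V)\times\{0\}$$
intersect. Indeed, both are invariant under positive dilations, so a separating functional would give $(C_T)$. Let $v\in\operatorname{ri}T_X$ be mapped into the intersection. If $x_k/t_k\to v$ with $x_k\in X\cap S$ and $t_k\to0^+$, then $f(x_k)-f(0)\in\operatorname{Int}(C)$ and $g(x_k)\in\operatorname{Int}(V)$ for large $k$, against efficiency. Hence $(h,v)$ is an obstruction. □

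### 3.2 The local maps

Let $X$ be admissible, let $L=L_X$ and $d=\dim L$, and let $\pi$ be the orthogonal projection onto $L$. Since $T_X\subseteq L$,
$$\|x-\pi x\|=o(\|x\|)\qquad\text{as }x\to0,\ x\in X. \tag{3.1}$$
Fix a compact semialgebraic neighbourhood $X_0$ of $0$ in $X$ on which $\|x\|\le2\|\pi x\|$. For a product of sets, take the product of these neighbourhoods.

Let $O$ be a nonempty bounded convex open semialgebraic subset of $L$. The projection induces a based map of one point compactifications
$$\eta(O):\ (X_0\cap\pi^{-1}O)^\infty\longrightarrow O^\infty\cong \mathbb S^d .$$
Its source is the quotient of a compact semialgebraic pair, hence a finite complex.

A map $\eta$ is said to *factor through* $\eta'$ if $c\circ\eta$ is homotopic to $\eta'\circ c'$ for some map $c'$ of the sources and some homotopy equivalence $c$ of the targets. Collapsing complements to the base point shows that
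$$O'\subseteq O\quad\Longrightarrow\quad \eta(O)\text{ factors through }\eta(O'). \tag{3.2}$$
Two maps are *equivalent* if they become based homotopic after homeomorphisms of their sources and of their targets.

Let $B(w,\rho)$ denote an open ball of $L$, and $D$ the closed unit ball of $L$. Then $\eta(B(w,\rho))$ is the map of quotients induced by
$$x\mapsto\frac{\pi x-w}{\rho}:\ (Y_{w,\rho},Z_{w,\rho})\to(D,\partial D), \tag{3.3}$$
where $Y_{w,\rho}=\{x\in X_0:\|\pi x-w\|\le\rho\}$ and $Z_{w,\rho}$ is the subset on which equality holds.

**Lemma 3.2** *Let $X$ be admissible.*

*i) The maps $\eta(B(w,\rho))$ fall into finitely many equivalence classes.*

*ii) For each $v\in L$ there are $r_0\in(0,1)$ and an integer $\mu\ge1$ such that the family $(Y_{tv,tr},Z_{tv,tr})$ is semialgebraically a product over*
$$\Gamma=\{(r,t):0<r\le r_0,\ 0<t\le r^\mu\}.$$
*The maps $\eta(B(tv,tr))$, $(r,t)\in\Gamma$, are all equivalent.*

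*Proof* Apply Hardt's theorem with parameters $(w,\rho)$. Along a path in one piece, the trivialization turns (3.3) into a homotopy of maps of pairs. This proves i).

Pull the partition back by $(r,t)\mapsto(tv,tr)$ and refine it to a cylindrical decomposition of the open quadrant. One cell has the form $\{0<r<r_1,\ 0<t<\tau(r)\}$, with $\tau$ positive and semialgebraic, or infinite. For a suitable $\mu$ one has $\tau(r)>r^\mu$ for all small $r$, and ii) follows. □

**Definition 3.2** For $v\in\operatorname{ri}T_X$, the *local map* $\eta_{X,v}$ is any of the equivalent maps $\eta(B(tv,tr))$, $(r,t)\in\Gamma$.

Its class does not depend on the choices made. Two regions $\Gamma$ contain a third, and two neighbourhoods $X_0$ agree over the points of $L$ close to $0$. The local maps of $\mathbb R^k$ are the identity of $\mathbb S^k$. If $d=0$, the only local map is the identity of $\mathbb S^0$.

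**Lemma 3.3** *Let $X=X_1\times\dots\times X_N$ be a product of admissible sets and let $v=(v_1,\dots,v_N)\in\operatorname{ri}T_X$. Then $\eta_{X,v}$ and the smash product $\eta_{X_1,v_1}\wedge\dots\wedge\eta_{X_N,v_N}$ factor through each other.*

*Proof* One point compactification turns products into smash products. Apply (3.2) to
$$\prod_iB(tv_i,tr/N)\subseteq B(tv,tr)\subseteq\prod_iB(tv_i,tr),$$
choosing first $r$ and then $t$ small enough. □

### 3.3 Necessary and sufficient conditions

**Theorem 3.1** *If no local map of an admissible set $X$ is null, then $X$ is universal.*

*Proof* Suppose that $(h,v)$ is an obstruction, and put $A=J_h(0)$. Choose a linear map $R:\mathbb R^p\to L$ with $AR=I$, and set
$$\Psi(x)=\pi x+R\,(h(x)-A\pi x).$$
This map is continuous near $0$ and $A\Psi=h$. By (3.1), $\Psi(x)=\pi x+o(\|x\|)$ on $X$.

Fix $r=r_0$ as in Lemma 3.2, and write $(Y,Z)=(Y_{tv,tr},Z_{tv,tr})$. The points of $Y$ have norm $O(t)$, so $\|\Psi-\pi\|\le tr/2$ on $Y$ for small $t$. The straight homotopy from $\pi$ to $\Psi$ therefore keeps $Z$ outside $B(tv,tr/2)$. It induces a based homotopy of maps $Y/Z\to B(tv,tr/2)^\infty$.

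The initial map is $\eta_{X,v}$ followed by a homotopy equivalence, so it is not null. The final map must then take the value $tv$. Thus for every small $t$ there is $x_t\in Y$ with $\Psi(x_t)=tv$. It follows that $h(x_t)=tAv=0$ and $x_t=tv+o(t)$. Hence $v\in T(X\cap S,0)$, a contradiction. □

For the converse, a homotopy given at one scale has to be turned into an equality constraint which works at all small scales.

**Theorem 3.2** *Let $X$ be admissible and let $\eta_{X,v}$ be stably null. Then for some $k\ge1$ the set $X\times\mathbb R^k$ has an obstruction $(h,(v,e_k))$, where $e_k$ is the last unit vector and $h$ is continuous and semialgebraic on the whole space.*

*Proof* By Lemma 3.3, the local map of $X\times\mathbb R^j$ at $(v,0)$ factors through the $j$-fold suspension of $\eta_{X,v}$. After replacing $X$ by such a product, it can be assumed that $\eta_{X,v}$ is null. In particular $d\ge1$. Two more real variables $y,t$ will be added.

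With $r_0,\mu$ as in Lemma 3.2, put $\varepsilon=r_0^\mu$, $r(t)=t^{1/\mu}$ and $Q=D\times[-1,1]$. On $X_0\times[-1,1]\times(0,\varepsilon]$ define
$$\psi(x,y,t)=\frac{(\pi x-tv,\ y)}{t\,r(t)},\qquad \mathcal Y=\psi^{-1}(Q),\qquad\mathcal Z=\psi^{-1}(\partial Q).$$
Let $(Y,Z)=(Y_{\varepsilon v,\varepsilon r_0},Z_{\varepsilon v,\varepsilon r_0})$. After rescaling $y$, the slice $t=\varepsilon$ of $(\mathcal Y,\mathcal Z)$ is the pair
$$Y'=Y\times[-1,1],\qquad Z'=(Z\times[-1,1])\cup(Y\times\{-1,1\}).$$
On it, $\psi$ is the product of (3.3) with the identity of $[-1,1]$. By Lemma 3.2 there is a semialgebraic homeomorphism
$$(\mathcal Y,\mathcal Z)\cong(Y',Z')\times(0,\varepsilon] \tag{3.4}$$
which preserves $t$ and is the identity on that slice.

*Step 1: one scale.* Collapsing the contractible set $(\partial D\times[-1,1])\cup(D\times\{1\})$ gives a homotopy equivalence $c:\partial Q\to D/\partial D$. The map $c\circ\psi|_{Z'}$ is given by $\eta_{X,v}$ on $Y\times\{-1\}$, and sends the rest of $Z'$ to the base point. A based null homotopy of $\eta_{X,v}$ is therefore an extension of this map to $Y'$. Composing with a homotopy inverse of $c$ and using the homotopy extension property, one extends $\psi|_{Z'}$ to a continuous map $\phi:Y'\to\partial Q$.

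Note that $\|\phi\|\ge1$. Take a polynomial map $q$ with $\|q-\phi\|\le1/4$ on $Y'$. Extend $(\psi-q)|_{Z'}$ to a continuous semialgebraic map on $Y'$, retract its values onto the ball of radius $1/4$, and add it to $q$. The result is a continuous semialgebraic map on $Y'$ which has no zeros and equals $\psi$ on $Z'$.

*Step 2: all scales.* Triangulate $(Y',Z')$. The usual retraction of $Y'\times[0,1]$ onto $(Y'\times\{0\})\cup(Z'\times[0,1])$ is a composition of central projections in the prisms over the simplices. It is semialgebraic and never increases the last coordinate, so it restricts to $Y'\times[0,1)$.

Identify $[0,1)$ with $(0,\varepsilon]$ by the decreasing affine map. By (3.4), $\mathcal Y$ then retracts semialgebraically onto the union of $\mathcal Z$ and the slice $t=\varepsilon$. Follow this retraction by $\psi$ on $\mathcal Z$ and by the map of Step 1 on the slice. This gives a bounded continuous semialgebraic map $\Phi$ on $\mathcal Y$ which has no zeros and equals $\psi$ on $\mathcal Z$.

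*Step 3: the constraint.* On $X_0\times[-1,1]\times[0,\varepsilon]$ put
$$\omega=r(t)(\Phi-\psi)\ \text{ on }\mathcal Y,\qquad\omega=0\ \text{ elsewhere}.$$
This map is continuous for $t>0$ because $\Phi=\psi$ on $\mathcal Z$. It is continuous at $t=0$ because $\Phi-\psi$ is bounded on $\mathcal Y$. Extend it continuously and semialgebraically to $\mathbb R^{n+2}$, and define
$$h(x,y,t)=(\pi x-tv,\ y)+t\,\omega(x,y,t)\in L\times\mathbb R .$$
Since $\omega(0)=0$, the map $h$ is differentiable at $0$, and its derivative is the first summand. This derivative maps $L\times\mathbb R^2$ onto $L\times\mathbb R$ and vanishes at $(v,0,1)$.

On $\mathcal Y$ one has $h=t\,r(t)\Phi\ne0$. On the rest of $X_0\times[-1,1]\times(0,\varepsilon]$ one has $h=t\,r(t)\psi\neq0$. So all zeros of $h$ in $X\times\mathbb R^2$ near the origin have $t\le0$, and $(v,0,1)$ is not tangent to them. □

**Corollary 3.1** *Let $X$ be admissible. Then $X\times\mathbb R^k$ is universal for every $k\geq0$ if and only if no local map of $X$ is stably null.*

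*Proof* Necessity follows from Theorem 3.2 and Lemma 3.1. For sufficiency, the $k$-fold suspension of $\eta_{X,v}$ factors through the local map of $X\times\mathbb R^k$ at any point $(v,w)$. The latter is therefore not null, and Theorem 3.1 applies. □

## 4 Optimality conditions for families of set constraints

Several sets are now considered together. The two sets of the next example will turn out to be universal, together with all their powers, but their product is not.

**Example 4.1** In $\mathbb R^5=\mathbb R\times\mathbb C\times\mathbb C$, with coordinates $(a,y,z)$, let
$$X_1=\{z^2=y^3\},\qquad X_2=\{a\ge0,\ |y|=a^2,\ z^2\bar y^{\,3}\in(-\infty,0]\}.$$
Their tangent cones are $T_{X_1}=\{z=0\}$ and $T_{X_2}=\{a\ge0,\ y=0\}$. At a common point $z^2\bar y^{\,3}=|y|^6\le0$, so $X_1\cap X_2=\{0\}$.

On $X_1\times X_2$, maximize the coordinate $a$ of the second point, subject to the linear constraint that the two points coincide. The origin is the only feasible point. Testing $(C_T)$ with the vector $(1,0,0)$ in both factors gives $\alpha_f=0$. Since $T_{X_1}-T_{X_2}=\mathbb R^5$, also $\alpha_h=0$. Thus the maximum principle fails.

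### 4.1 The homology theories

For a prime $\ell$ and an integer $j\ge1$, the Morava K-theory $K(\ell,j)$ is a generalized homology theory with coefficient ring $\mathbb F_\ell[u,u^{-1}]$, where $u$ has degree $2(\ell^j-1)$. Let $K(\ell,\infty)=H\mathbb F_\ell$ and $H\mathbb Q$ denote ordinary homology modulo $\ell$ and rational homology. Put
$$\mathcal E_\ell=\{K(\ell,j):1\le j\le\infty\},\qquad\mathcal E=\{H\mathbb Q\}\cup\bigcup_\ell\mathcal E_\ell .$$

Regard $\mathcal E_\ell$ as a sequence converging to $H\mathbb F_\ell$. Regard $\mathcal E$ as the one point compactification of the disjoint union of these sequences, with $H\mathbb Q$ at infinity. It is a compact Hausdorff space with the following basis of *clopen* (open and closed) sets, where $j$ and $b$ are positive integers:
$$\{K(\ell,j)\},\qquad\{K(\ell,i):j\le i\le\infty\},\qquad\mathcal E\setminus\bigcup_{\ell\mid b}\mathcal E_\ell. \tag{4.1}$$
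This is the spectrum of the category of finite spectra [1], with its constructible topology.

Let $\eta$ be a map of finite based complexes or of finite spectra. Its *support* $\operatorname{Supp}\eta$ is the set of those $E\in\mathcal E$ in whose reduced homology it induces a nonzero homomorphism. Each $E\in\mathcal E$ has a graded field of coefficients and a natural Künneth isomorphism [14, 18]. Consequently
$$\operatorname{Supp}(\eta\wedge\eta')=\operatorname{Supp}\eta\cap\operatorname{Supp}\eta'. \tag{4.2}$$

Two deep results are needed. Part i) below is the nilpotence theorem in the form of [14, Theorem 3]. Part ii) combines the existence theorem of [15] with the periodicity theorem [14, Theorem 9], the self map being replaced by an iterate (see also [18, Section 1.5]).

**Theorem 4.1 [8, 14, 15]** *Let $\ell$ be a prime.*

*i) If the support of a map of finite spectra misses $\{H\mathbb Q\}\cup\mathcal E_\ell$, then some smash power of the map vanishes after localization at $\ell$. That is, its stable class has finite order prime to $\ell$.*

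*ii) For $1\le j<\infty$ there is a finite spectrum $W$ whose integral homology is a finite $\ell$-group and such that $K(\ell,i)_*W\ne0$ exactly for $j\le i\le\infty$. It has a self map $\Sigma^aW\to W$ which induces an isomorphism in $K(\ell,j)$ and zero in $K(\ell,i)$ for $i\ne j$.*

**Lemma 4.1** *Let $\eta:W\to\mathbb S^d$ be a based map from a finite complex.*

*i) $\operatorname{Supp}\eta$ is clopen.*

*ii) If $\operatorname{Supp}\eta=\emptyset$, then some smash power of $\eta$ is stably null.*

*iii) Every clopen subset of $\mathcal E$ is the support of such a map, with $d\ge1$.*

*Proof* i) By periodicity of the coefficients, membership in the support is decided in degree $d$. Suppose that $2(\ell^j-1)>\max\{d,\dim W\}$. Then the Atiyah–Hirzebruch spectral sequences of $W$ and $\mathbb S^d$ for $K(\ell,j)$ have no differentials. Their only term of total degree $d$ is $\tilde H_d(\,\cdot\,;\mathbb F_\ell)$. So $K(\ell,j)$ lies in the support exactly when $H\mathbb F_\ell$ does. This covers all large $j$ for fixed $\ell$, and all $j$ for large $\ell$.

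Let $b\mathbb Z$ be the image of $\tilde H_d(W;\mathbb Z)$ in $\tilde H_d(\mathbb S^d;\mathbb Z)=\mathbb Z$. For large $\ell$, the universal coefficient theorem shows that $H\mathbb F_\ell$ lies in the support exactly when $b\ne0$, that is, when $H\mathbb Q$ does. Membership is therefore locally constant on $\mathcal E$.

ii) The order of the stable class of $\eta^{\wedge(N+1)}$ divides that of $\eta^{\wedge N}$. By Theorem 4.1 i) these orders are eventually finite, hence eventually constant. By the same result their final value is prime to every $\ell$, so it equals $1$.

iii) The three sets in (4.1) are, respectively, the supports of the self map of Theorem 4.1 ii), of the identity of the same spectrum, and of the map of degree $b$ on a sphere.

A map $\theta:W_1\to W_2$ of finite spectra has an adjoint $\hat\theta:W_1\wedge W_2^*\to\mathbb S^0$, where $W_2^*$ is the Spanier–Whitehead dual. The duality maps give
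$$\hat\theta=\mathrm{ev}\circ(\theta\wedge1),\qquad\theta=(\hat\theta\wedge1)\circ(1\wedge\mathrm{coev}),$$
so $\theta$ and $\hat\theta$ have the same support by (4.2). By compactness, a clopen set is a finite union of sets (4.1). It is thus the support of a map to $\mathbb S^0$ from a finite wedge of finite spectra. A high suspension of this map is represented by a map of finite complexes. □

### 4.2 Characterization of the compatible families

**Definition 4.1** For an admissible set $X$ put
$$\sigma(X)=\bigcap_{v\in\operatorname{ri}T_X}\operatorname{Supp}\eta_{X,v}.$$
The set $X$ is an *$E$-tent* if $E\in\sigma(X)$. The family of all $E$-tents is denoted by $\mathcal T_E$.

For ordinary homology the meaning is simple. Over each ball $B(tv,tr)$, with $r$ small and $t$ much smaller, $X$ must contain a relative cycle which projects onto the ball with nonzero degree.

Recall that $T_X$ is a *Boltyanskii tent* of $X$ if there is a continuous map $G$, from a neighbourhood of $0$ in $T_X$ into $X$, with $G(0)=0$ and $G(w)=w+o(\|w\|)$ [4, 16]. By a *graph* is meant the graph of a continuous semialgebraic map $h:\mathbb R^n\to\mathbb R^p$ which vanishes at $0$ and is differentiable there.

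**Lemma 4.2** *Let $X,X'$ be admissible.*

*i) $\sigma(X)$ is clopen, and $\sigma(X\times X')=\sigma(X)\cap\sigma(X')$.*

*ii) If $T_X$ is a Boltyanskii tent of $X$, then $\sigma(X)=\mathcal E$. This applies to all graphs and to all convex admissible sets.*

*Proof* i) The first claim follows from Lemmas 3.2 i) and 4.1 i). The second follows from Lemma 3.3 and (4.2).

ii) Given $v\in\operatorname{ri}T_X$, take $r\le r_0$ with $\overline B(v,2r)\subseteq T_X$. For small $t$, the map $G$ sends $\overline B(tv,2tr)$ into $X_0$, and $\|\pi G(w)-w\|\le tr$ on this ball. So $G$ induces a based map from $B(tv,2tr)^\infty$ to the source of $\eta(B(tv,tr))$. Through the straight homotopy from $\pi G$ to the identity, the composite of the two is homotopic to the collapse $B(tv,2tr)^\infty\to B(tv,tr)^\infty$. Hence $\eta_{X,v}$ is onto in every homology theory.

For a graph take $G(x,J_h(0)x)=(x,h(x))$. For a convex set take the nearest point projection. □

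The first main result can now be proved.

**Theorem 4.2** *For any family $\mathcal X$ of admissible sets, finite or infinite, the following conditions are equivalent:*

*i) $\mathcal X$ is compatible;*

*ii) there is one $E\in\mathcal E$ such that every member of $\mathcal X$ is an $E$-tent.*

*If $\mathcal X$ contains all graphs, they are also equivalent to:*

*iii) on every finite product of members of $\mathcal X$, local efficiency of $0$ implies $(C_T)$ for all problems with linear $f$ and $h$ and no inequality constraints.*

*Proof* ii)⇒i). By Lemma 4.2 i), a product of members is an $E$-tent. None of its local maps is null, so it is universal by Theorem 3.1.

i)⇒ii). Suppose that ii) fails. The supports of the local maps of the members of $\mathcal X$ are then closed subsets of the compact space $\mathcal E$ with empty intersection. So finitely many of them already have empty intersection. By (4.2) and Lemma 4.1 ii), some smash product of these maps, with repetitions, is stably null. By Lemma 3.3, a finite product $X$ of members of $\mathcal X$ has a stably null local map $\eta_{X,v}$. In particular $\dim L_X\ge1$.

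Theorem 3.2 gives an obstruction $(h,(v,e_k))$ for $X\times\mathbb R^k$. It remains to replace the free variables by copies of $X$. Choose $w\ne0$ in $\operatorname{ri}T_{X^k}$. Since $\dim L_{X^k}\ge k$, there is a linear map $\Lambda$ on the ambient space of $X^k$ with $\Lambda[L_{X^k}]=\mathbb R^k$ and $\Lambda w=e_k$. Put
$$h'(x,x')=h(x,\Lambda x').$$
The derivative of $h'$ is onto on $L_{X^{k+1}}$ and vanishes at $(v,w)$. If $(v,w)$ were tangent to the zeros of $h'$ in $X^{k+1}$, then $(v,e_k)$ would be tangent to the zeros of $h$ in $X\times\mathbb R^k$. So $(h',(v,w))$ is an obstruction for $X^{k+1}$, and $\mathcal X$ is not compatible.

Clearly i) implies iii). Finally, let $\mathcal X$ contain all graphs and let ii) fail. It has just been shown that some product $X\subseteq\mathbb R^n$ of members has an obstruction $(h,v)$ with $h$ continuous and semialgebraic on $\mathbb R^n$. Let $G_h\in\mathcal X$ be the graph of $h$. Its tangent cone is the graph of $A=J_h(0)$. On $X\times G_h$ consider the linear map
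$$\tilde h(x,x',z)=(x-x',z).$$
It is onto on $L_X\times T_{G_h}$: given $(a,b)$, choose $x\in L_X$ with $Ax=b+Aa$, and put $x'=x-a$, $z=Ax'$. It vanishes at $(v,v,0)$. Its zeros in $X\times G_h$ are the points $(x,x,0)$ with $x\in X\cap S$. So $(\tilde h,(v,v,0))$ is an obstruction, and iii) fails by Lemma 3.1. □

The sufficiency part applies directly to discrete time control, where the set constraint is a product of control sets and spaces of free state variables. For several constraints on the same variable it takes the following form.

**Corollary 4.1** *Let $X_1,\dots,X_N\subseteq\mathbb R^n$ be $E$-tents for the same $E\in\mathcal E$. Suppose that $(H_D)$ holds and that $0$ is locally efficient for $P$ with $X=X_1\cap\dots\cap X_N$. Then there are $\alpha_f\in C^+$, $\alpha_g\in V^+$, $\alpha_h\in\mathbb R^p$ and $\beta_i\in T_{X_i}^+$, not all zero, such that*
$$\alpha_f^TJ_f(0)+\alpha_g^TJ_g(0)+\alpha_h^TJ_h(0)+\sum_{i=1}^N\beta_i^T=0 .$$

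*Proof* Rewrite the problem on the $E$-tent $\mathbb R^n\times X_1\times\dots\times X_N$, with the additional equations $x-x_i=0$. Apply $(C_T)$, and let $\beta_i$ be the multipliers of these equations. □

**Remark 4.1** Consider Example 4.1 again. The set $X_1$ is parametrized homeomorphically by $(a,\zeta^2,\zeta^3)$, and its projection $(a,\zeta)\mapsto(a,\zeta^2)$ has degree $2$ over every ball. So $X_1$ is an $H\mathbb Q$-tent.

The part $a>0$ of $X_2$ is a three dimensional manifold, the product of a half line and an open Möbius band. Its projection to $(a,z)$ is proper, and is a covering with three sheets over $z\ne0$. It has degree $1$ modulo $2$, so $X_2$ is an $H\mathbb F_2$-tent.

Hence all powers of $X_1$ and all powers of $X_2$ are universal. By the example, $\sigma(X_1)\cap\sigma(X_2)=\emptyset$. In particular, neither tangent cone is a Boltyanskii tent.

### 4.3 The maximal families

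It remains to see that every theory in $\mathcal E$ is needed. For this, homotopy classes are realized by constraint sets.

**Lemma 4.3** *For every based map $\phi:W\to\mathbb S^d$ from a finite complex, with $d\ge1$, there is an admissible set $X_\phi$ whose tangent cone is a linear subspace and such that $\sigma(X_\phi)=\operatorname{Supp}\phi$.*

*Proof* Up to homotopy, $W$ is a compact polyhedron and $\phi$ is a continuous semialgebraic map into the unit sphere of $\mathbb R^{d+1}$. Let $W'\subseteq\mathbb R^q$ be a semialgebraic disjoint union of $W$ and of copies of the $2d+2$ closed coordinate hemispheres. Extend $\phi$ to $W'$ by the inclusions of the hemispheres, and put
$$X_\phi=\{(\lambda\phi(w),\lambda^2w):\ w\in W',\ \lambda\ge0\}\subseteq\mathbb R^{d+1}\times\mathbb R^q .$$
This set is closed and semialgebraic. Since $\phi(W')=\mathbb S^d$, its tangent cone is $\mathbb R^{d+1}\times\{0\}$.

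The hemispheres provide continuous sections of $\pi$ over the coordinate half spaces. So for $v\neq0$ the local map has a right inverse, and its support is $\mathcal E$.

For $v=0$, the pair in (3.3) is the cone over $W'$ together with its base, and the local map is the suspension of $\phi:W'\to\mathbb S^d$. Now $W'$ is homotopy equivalent to a wedge of $W$ and copies of $\mathbb S^0$. On these copies $\phi$ is null, because $d\ge1$. So the support of this local map is that of the original $\phi$. □

**Theorem 4.3** *The following properties hold.*

*i) The sets $\sigma(X)$, with $X$ admissible, are exactly the clopen subsets of $\mathcal E$.*

*ii) The map $E\mapsto\mathcal T_E$ is a bijection from $\mathcal E$ onto the set of maximal compatible families of admissible sets.*

*iii) If an admissible set $X$ is not an $E$-tent, then $(C_T)$ fails at a local efficient point of a problem with linear data, posed on a finite product of copies of $X$ and of $E$-tents.*

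*Proof* i) follows from Lemmas 4.2 i), 4.1 iii) and 4.3.

ii) If $E\ne E'$, some clopen set contains $E$ and not $E'$. By i), $\mathcal T_E\not\subseteq\mathcal T_{E'}$. By Theorem 4.2, each $\mathcal T_E$ is compatible, and each compatible family lies in some $\mathcal T_{E'}$. So the families $\mathcal T_E$ are distinct and maximal, and there are no other maximal ones.

iii) The family $\mathcal T_E\cup\{X\}$ contains all graphs, and by ii) it is not compatible. So condition iii) of Theorem 4.2 fails for it. □

**Remark 4.2** For finite $j$ there is an admissible set with $\sigma(X)=\{K(\ell,j)\}$. The maximum principle holds on all its powers, although it is not a tent for ordinary homology over any prime field.

Also, take $N\ge2$ isolated points of $\mathcal E$ and realize their $N$ subsets with $N-1$ elements. This gives $N$ sets which are not compatible, although any $N-1$ of them are.

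The next example shows that the number of factors to be tested cannot be bounded in advance, even for a family with one member.

**Example 4.2** Fix $N\ge1$. Let $W$ be a circle with a disc attached by a map of degree $2^{N+1}$. Let $\phi:W\to\mathbb S^2$ be the collapse of the circle, followed by a map of degree $2$. Outside $\mathcal E_2$ the reduced homology of $W$ vanishes, and in $\mathcal E_2$ the map of degree $2$ induces zero. So $\sigma(X_\phi)=\emptyset$, and some power of $X_\phi$ is not universal.

On the other hand, use homology with coefficients in $\mathbb Z/2^{N+1}$. The image of each local map of $X_\phi$ contains twice the generator. By cross products, the image of a smash product of $i\le N$ of them contains $2^i$ times the generator, which is not zero. By Lemma 3.3 and Theorem 3.1, the sets $X_\phi,X_\phi^2,\dots,X_\phi^N$ are all universal.

## 5 Optimality conditions in two particular cases

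In this section the criterion is specialized under assumptions on the dimension of the tangent cone. Let $I_X$ be the cone of interior directions: $v\in I_X$ if there is $r>0$ such that $tw\in X$ whenever $\|w-v\|<r$ and $0<t<r$. It is an open subset of $T_X$, and its complement is $T(\mathbb R^n\setminus X,0)$.

**Theorem 5.1** *Let $X$ be admissible, with $\operatorname{Int}(T_X)\neq\emptyset$. The following conditions are equivalent:*

*i) $I_X=\operatorname{Int}(T_X)$;*

*ii) $\sigma(X)=\mathcal E$;*

*iii) $\sigma(X)\ne\emptyset$;*

*iv) $X$ is universal;*

*v) local efficiency of $0$ implies $(C_T)$ for all problems on $X$ with continuously differentiable data.*

*Proof* Under i), every local map is the identity of a sphere, which gives ii). The implications ii)⇒iii) and iv)⇒v) are trivial, and iii)⇒iv) follows from Theorem 3.1.

Suppose that i) fails, and take $v\in\operatorname{Int}(T_X)\setminus I_X$. If $v=0$, then $T_X=\mathbb R^n$ and the complement of $X$ accumulates at $0$, so a nonzero such $v$ exists too. Choose linear coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $v=(1,0)$.

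The origin lies in the closure of $\{(t,w):t>0,\ (t,tw)\notin X\}$. By curve selection there is a semialgebraic function $w(t)\to0$ with $(t,tw(t))\notin X$ for small $t>0$. Put $\zeta(t)=tw(t)$ for $t>0$ and $\zeta(t)=0$ for $t\le0$. The Puiseux expansion shows that $\zeta$ is continuously differentiable near $0$, with $\zeta'(0)=0$. Then $h(t,z)=z-\zeta(t)$ and $v$ form an obstruction, and v) fails by Lemma 3.1. □

The Morava K-theories of finite index $j$ are needed only for sets whose dimension exceeds that of their tangent cone.

**Theorem 5.2** *Let $\mathcal X$ be a family of admissible sets, each of which has, near the origin, dimension at most that of its tangent cone. Then $\mathcal X$ is compatible if and only if $\mathcal X\subseteq\mathcal T_{H\mathbb Q}$ or $\mathcal X\subseteq\mathcal T_{H\mathbb F_\ell}$ for some prime $\ell$.*

*Proof* Every local map $\eta:W\to\mathbb S^d$ of a member has $\dim W\le d$. By Hopf's theorem, the group of stable classes of maps $W\to\mathbb S^d$ is $\tilde H^d(W;\mathbb Z)$. If $H\mathbb F_\ell\notin\operatorname{Supp}\eta$, the class of $\eta$ reduces to zero modulo $\ell$, so it is divisible by $\ell$. Then $\eta$ induces zero in every theory of $\mathcal E_\ell$. Thus $\mathcal X\subseteq\mathcal T_{K(\ell,j)}$ implies $\mathcal X\subseteq\mathcal T_{H\mathbb F_\ell}$, and Theorem 4.2 gives the result. □

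These results compare with the earlier ones as follows.

- The rules of [2] and [6, Theorems 5.2 and 5.5] hold on the closure of a convex cone of interior directions, for sets which need not be closed or semialgebraic. Theorem 5.1 gives a converse for admissible sets with a solid tangent cone: no weaker assumption on the set yields the principle on $T_X$.

- The admissible sets whose tangent cone is a Boltyanskii tent [4, 16] belong to every $\mathcal T_E$. By Lemma 4.2 and Theorem 4.3, each $\mathcal T_E$ is strictly larger, and these families are all the maximal extensions of the method among admissible sets.

- Bressan's example [5] opposes a tent to a Clarke cone. Example 4.1 and Theorem 4.3 show that the topological approach by itself splits into infinitely many mutually incompatible theories. No classification is claimed for families which do not contain the graphs and for which the principle is required only for continuously differentiable data.

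- The link between robust zeros and the extension of maps into spheres is classical; see [11] for a modern account. The dependence of products on a prime goes back to Pontryagin's surfaces in dimension theory [17], and its relation with stable intersections of compacta is studied in [9]. Lemma 4.1 is a consequence of [8, 14, 15]. What is added here is the exact reduction of the maximum principle to stable homotopy (Corollary 3.1), the realization of arbitrary classes by constraint sets (Lemma 4.3), and the resulting classification.
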